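# A Criterion for the Central Limit Theorem in the Estimation of a Fractional Derivative of a Gaussian Spectral Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the periodogram estimate of the fractional derivative, of order $0<\alpha<1/2$, of the spectral function of a Gaussian stationary sequence. Ostrovsky and Sirota obtained a central limit theorem in the uniform norm for continuous, strictly positive spectral densities. We determine all spectral measures for which this theorem holds: the Gaussian limit must be continuous, and the spectral masses of arcs of length $2\pi/n$ must satisfy an explicit logarithmic condition. Neither condition implies the other, and together they make the bias negligible. We also obtain the optimal integrability condition on the density, an explicit criterion in Hölder spaces, and two-sided risk bounds.

## 1. Notation. Statement of the problem.

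Fractional derivatives of a spectral function interpolate between the function itself, which can be estimated at the rate $n^{-1/2}$, and the spectral density, which in general cannot. For fractional calculus we refer to [16].

**We ask for which spectral measures the periodogram estimate of a fractional derivative satisfies the central limit theorem (CLT) in the uniform norm.**

For the spectral function itself ($\alpha=0$) the CLT is due to Ibragimov [11]. Malevich [13] proved it for strictly increasing spectral functions with square integrable density. For $0<\alpha<1/2$, Ostrovsky and Sirota [14, Theorem 2.1] assume a continuous, strictly positive density $f$. To centre the estimate at the true value, they also require a modulus of continuity somewhat better than $h^{1/2}$ [14, Theorem 2.2].

The theory of empirical spectral processes [2], [4], [5] gives sufficient conditions for general index classes, under short-memory assumptions or for bounded index functions. A single quadratic form in which both the density and the weight are unbounded is treated in [1], [8]; see the survey [10].

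Here the index functions are unbounded and nothing is assumed about the spectral measure. We give a necessary and sufficient condition, which to our knowledge is new. Its form, a continuous Gaussian limit together with a bound on the largest contributions, is familiar from sums of independent Banach-valued variables [12, Chapter 10].

Let $\eta_k$ be a real centred Gaussian stationary sequence with covariance $r(m)=\int e^{imt}F(dt)$. Here $F$ is a finite symmetric measure on the circle, which we identify with $[0,2\pi)$. Its density $f$, when it exists, is taken even and $2\pi$-periodic. For $0\le\lambda\le2\pi$ put

$$
J_n(\nu)=\frac1{2\pi n}\Big|\sum_{k=1}^ne^{ik\nu}\eta_k\Big|^2,\qquad
w_\lambda(\nu)=\frac{(\lambda-\nu)^{-\alpha}}{\Gamma(1-\alpha)}\,1_{[0,\lambda)}(\nu).
$$

The Riemann–Liouville derivative of the spectral function and its estimate are

$$
F^{(\alpha)}(\lambda)=\int w_\lambda\,dF,\qquad F_{\alpha,n}(\lambda)=\int_0^{2\pi}w_\lambda J_n\,d\nu=I^{1-\alpha}[J_n](\lambda),
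$$

where $I^a[\phi](x)=\Gamma(a)^{-1}\int_0^x(x-t)^{a-1}\phi(t)\,dt$. With a Wiener process $W$, define

$$
S_n(g)=\sqrt n\int_0^{2\pi}g\,(J_n-\mathbf EJ_n)\,d\nu,\qquad
S_\infty(g)=\sqrt{2\pi}\int_0^\pi\big(g(\nu)+g(2\pi-\nu)\big)f(\nu)\,dW(\nu),
$$

the latter when $gf\in L^2$. We study the processes

$$
\zeta_n(\lambda)=S_n(w_\lambda)\quad(n\le\infty),\qquad
\theta_n=\sqrt n\,(F_{\alpha,n}-F^{(\alpha)}),\qquad
\tau_n(\lambda)=S_n(1_{[0,\lambda)}).
$$

For $\lambda,\mu\le\pi$ the covariance of $\zeta_\infty$ is $2\pi\int w_\lambda w_\mu f^2$, in agreement with [13]. Beyond $\pi$ a reflected term appears, and the paths are not periodic. The description of the limit in [14], which has the factor $4\pi$, should be corrected accordingly.

We write $\|\cdot\|$ for the supremum norm on $[0,2\pi]$ and $\omega(\phi,h)$ for the modulus of continuity. The constants $C,c>0$ depend only on $\alpha$, and in Section 3 also on $\Delta$. An expected supremum means the supremum of the expected maxima over finite sets.

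For a countable family $x=(x_i)$ of non-negative numbers let $x_k^*=\sup_{|S|=k}\min_{i\in S}x_i$ be its $k$-th largest value, and put

$$
|x|_{(q)}=\sup_k x_k^*\log^{1/q}(k+1),\qquad q=1,2.
$$

This is equivalent to a norm, obtained by replacing $x_k^*$ with $k^{-1}\sum_{i\le k}x_i^*$.

We shall use the following known results.

**(T1)** (Avram [1], with the Cramér–Wold device.) Let $f\in L^2$ and $g_1,\dots,g_k\in L^\infty$, or let $f\in L^\infty$ and $g_1,\dots,g_k\in L^2$. Then $(S_n(g_i))_i$ converges in law to $(S_\infty(g_i))_i$.

**(T2)** (Hanson–Wright inequality.) For a standard Gaussian vector $\xi$, a real symmetric matrix $A$ and $u>0$,

$$
\mathbf P\big(|\xi^TA\xi-\operatorname{tr}A|>C(\sqrt u\,\|A\|_{HS}+u\|A\|_{op})\big)\le2e^{-u}.
$$

**(T3)** (Generic chaining; [17], [7, Theorem 3.5].) For a semi-metric $d$ on $[0,2\pi]$ let

$$
\gamma_q(d)=\inf\sup_\lambda\sum_{l\ge0}2^{l/q}d(\lambda,\mathcal T_l),
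$$

the infimum being over sets with $|\mathcal T_0|=1$ and $|\mathcal T_l|\le2^{2^l}$. Suppose that $Z$ is continuous, $Z(0)=0$, and $\mathbf P(|Z(\lambda)-Z(\mu)|>\sqrt u\,d_2(\lambda,\mu)+u\,d_1(\lambda,\mu))\le2e^{-u}$ for all $u>0$. Then

$$
\mathbf P\big(\|Z\|>Cu(\gamma_2(d_2)+\gamma_1(d_1))\big)\le e^{-u},\qquad u\ge1.
$$

For a centred Gaussian process $G$ with canonical distance $d$, the majorizing measure theorem gives $\gamma_2(d)\le C\,\mathbf E\|G\|$.

**(T4)** ([6, Section 3.2].) Let $P$ be a polynomial of degree at most 2 in Gaussian variables, with coefficients in a semi-normed space. Then $(\mathbf E\|P\|^p)^{1/p}\le C_p\mathbf E\|P\|$. By the Paley–Zygmund inequality, $\mathbf P(\|P\|\ge\frac12\mathbf E\|P\|)\ge c$. So for such variables, boundedness or convergence to zero in probability implies the same in mean.

**(T5)** (Sudakov minoration [12, Section 3.3].) If jointly Gaussian centred variables satisfy $\|Y_i\|_2\ge x_i$ and $\|Y_i-Y_j\|_2\ge\min(x_i,x_j)$ for $i\ne j$, then $\mathbf E\sup_i|Y_i|\ge c|x|_{(2)}$.

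We also use the Sudakov–Fernique comparison and Dudley's entropy bound [12].

## 2. Main result: a criterion for the CLT in the uniform norm.

Divide the circle into the *cells* $Q_{n,j}=[2\pi(j-1)/n,\,2\pi j/n)$, $1\le j\le n$. Let $m_n=(F(Q_{n,j}))_j$ be the family of their spectral masses, and put

$$
\Lambda_n=n^{1/2+\alpha}|m_n|_{(1)}=n^{1/2+\alpha}\max_{k\le n}\,m_{n,k}^*\log(k+1). \tag{2.1}
$$

Consider two conditions.

**(A)** $F$ has a density $f$, $w_\lambda f\in L^2$ for every $\lambda$, and $\zeta_\infty$ has a continuous version.

**(B)** $\Lambda_n\to0$ as $n\to\infty$.

**Theorem 2.1.** *Let $0<\alpha<1/2$ and let $F$ be an arbitrary spectral measure. The laws of $\zeta_n$ are tight in $C[0,2\pi]$ if and only if (A) and (B) hold. In that case $\zeta_n$ converges weakly to $\zeta_\infty$ in $C[0,2\pi]$.*

**Proof.** Steps 1–5 give a maximal inequality, Step 6 proves sufficiency, and Steps 7–8 prove necessity. Steps 1–3 and 7 are valid for all $0<\alpha<1$.

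**1. The Hilbert–Schmidt norm.** Let $e_t=(e^{ikt})_{k=1}^n$. For real $g\in L^1$ put

$$
R=\int e_te_t^*\,F(dt),\qquad T(g)=\int_0^{2\pi}g(x)e_xe_x^*\,dx,\qquad B(g)=\frac{R^{1/2}T(g)R^{1/2}}{2\pi\sqrt n}.
$$

Write $(\eta_1,\dots,\eta_n)^T=R^{1/2}\xi$ with $\xi$ standard Gaussian. Then $S_n(g)=\xi^TA\xi-\operatorname{tr}A$, where $A=\operatorname{Re}B(g)$. Both norms of $A$ in (T2) are at most those of $B(g)$.

Let $\rho(x)=\operatorname{dist}(x,2\pi\mathbb Z)$ and $\langle x\rangle=1+n\rho(x)$, so that $|e_s^*e_x|\le Cn/\langle x-s\rangle$. Put $K_n(x)=n\langle x\rangle^{-5/4}$, and note that $\int_0^{2\pi}K_n\le C$. We claim that

$$
\|B(g)\|_{HS}\le C\,\|g\cdot(K_n*F)\|_2. \tag{2.2}
$$

Indeed,

$$
\|B(g)\|_{HS}^2=\frac1{4\pi^2n}\iint|e_s^*T(g)e_t|^2\,F(ds)F(dt).
$$

By the Cauchy–Schwarz inequality,

$$
|e_s^*T(g)e_t|^2\le Cn^4\int_0^{2\pi}\frac{g^2(x)\,dx}{(\langle x-s\rangle\langle x-t\rangle)^{5/4}}\ \int_0^{2\pi}\frac{dx}{(\langle x-s\rangle\langle x-t\rangle)^{3/4}}.
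$$

The last integral is at most $\int_0^{2\pi}\langle x\rangle^{-3/2}dx\le C/n$. Integration in $s$ and $t$ gives (2.2).

**2. The operator norm.** For a positive measure $\mu$ let $[\mu]=\max_j\mu(Q_{n,j})$, and write $[g]$ for $[\,|g|\,dx]$. We use Gallagher's large sieve argument [9]. For $P(t)=e_t^*z$ and a cell $Q$,

$$
\sup_Q|P|^2\le|Q|^{-1}\int_Q|P|^2+2\int_Q|PP'|.
$$

By Parseval's identity, the sum of the right sides over all cells is at most $Cn|z|^2$. Hence $\|\int e_te_t^*\mu(dt)\|_{op}\le Cn[\mu]$, and

$$
\|B(g)\|_{op}\le Cn^{3/2}[F]\,[g]. \tag{2.3}
$$

If $|g|\le\tilde g$, then $-T(\tilde g)\le T(g)\le T(\tilde g)$, and so $\|B(g)\|_{op}\le\|B(\tilde g)\|_{op}$.

For $g\ge0$ and $T=T(g)$ we have $\|R^{1/2}TR^{1/2}\|_{op}=\|T^{1/2}RT^{1/2}\|_{op}$. Split $R$ into the integrals over a set $U$ and over its complement. Bound the contribution of $U$ by its trace, and the other one as in (2.3). This gives

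$$
\|B(g)\|_{op}\le Cn^{3/2}\Big([F1_{U^c}]\,[g]+\int_U\int_0^{2\pi}\frac{g(x)\,dx}{\langle x-t\rangle^2}\,F(dt)\Big). \tag{2.4}
$$

**3. Chaining in the operator norm.** Let $d_1(\lambda,\mu)=\|B(w_\lambda-w_\mu)\|_{op}$. We show that

$$
\gamma_1(d_1)\le C\Lambda_n. \tag{2.5}
$$

We have $w_0=0$, $[w_\lambda]\le Cn^{\alpha-1}$ and $\|w_\lambda-w_\mu\|_1\le C|\lambda-\mu|^{1-\alpha}$. Therefore (2.3) yields

$$
d_1(\lambda,\mu)\le C\Lambda_n\min\{1,(n|\lambda-\mu|)^{1-\alpha}\}. \tag{2.6}
$$

Next,

$$
\int_0^{2\pi}w_\lambda(x)\langle x-t\rangle^{-2}dx\le Cn^{\alpha-1}\langle\lambda-t\rangle^{-\alpha}. \tag{2.7}
$$

To see this, let $a=\rho(\lambda-t)$. Summation over cells bounds the integral by $C[w_\lambda]$, which suffices if $na\le1$. If $na>1$, the region $\rho(x-\lambda)\ge a/2$ contributes at most $Ca^{-\alpha}/n$, and its complement at most $Ca^{1-\alpha}(na)^{-2}$.

Order the cells by decreasing mass. Let $k_l=2^{2^l}$, and let $U_l$ be the union of the first $\min(k_l,n)$ cells. Let $V_l$ be the set of $\lambda\in[0,2\pi]$ whose distance on the circle from $U_l$ is at most $k_l^{2/\alpha}/n$. The sets $V_l$ increase and eventually equal $[0,2\pi]$. By (2.1),

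$$
[F1_{U_l^c}]\le C2^{-l}\Lambda_nn^{-1/2-\alpha},\qquad F(U_l)\le Ck_l\Lambda_nn^{-1/2-\alpha}.
$$

So (2.4) and (2.7) give

$$
d_1(\lambda,0)\le C\Lambda_n(2^{-l}+k_l^{-1})\le C2^{-l}\Lambda_n\qquad(\lambda\notin V_l). \tag{2.8}
$$

The set $V_l$ is covered by $Ck_l^{1+2/\alpha}$ closed cells. Let $\mathcal T_l$ consist of $0$ and of $k_l$ equally spaced points in each of these cells. Then $|\mathcal T_l|\le k_{l+l_0}$ for some $l_0=l_0(\alpha)\ge1$.

Given $\lambda$, let $L$ be the first index with $\lambda\in V_L$. For $l<L$ approximate $\lambda$ by $0$ and use (2.8) with index $L-1$. For $l\ge L$ use (2.6). We obtain

$$
\sum_l2^ld_1(\lambda,\mathcal T_l)\le C\Lambda_n\Big(\sum_{l<L}2^{l-L}+\sum_{l\ge L}2^lk_l^{\alpha-1}\Big)\le C\Lambda_n.
$$

Placing $l_0$ copies of $\{0\}$ before the sequence $(\mathcal T_l)$ makes it admissible in (T3). Together with (2.6), this proves (2.5).

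**4. A Gaussian functional.** For $h\ge0$ with bounded support on the line, put

$$
G_h(\lambda)=\frac1{\Gamma(1-\alpha)}\int_{-\infty}^\lambda\frac{h(\nu)\,dW(\nu)}{(\lambda-\nu)^\alpha},\qquad N(h)=\mathbf E\sup_{\lambda\in\mathbb R}|G_h(\lambda)|.
$$

Set $N(h)=\infty$ if one of these integrals is undefined. The functional $N$ is homogeneous, subadditive and translation invariant. It is also monotone: if $h\le\tilde h$, then $G_{\tilde h}$ has the law of $G_h$ plus an independent centred process.

If $h$ is supported in $[a,b]$, then

$$
N(h)\le C\,\mathbf E\sup_{[a,b]}|G_h|. \tag{2.9}
$$

Indeed, let $v(\lambda)=\mathbf EG_h^2(\lambda)$. For $\lambda\ge b$ the integrand is non-negative and decreases in $\lambda$. Hence $\mathbf E(G_h(\lambda)-G_h(\mu))^2\le v(\lambda)-v(\mu)$ for $b\le\lambda\le\mu$. The Sudakov–Fernique comparison with $W(v(\lambda))$ gives $\mathbf E\sup_{\lambda\ge b}|G_h(\lambda)|\le C\sqrt{v(b)}\le C\,\mathbf E|G_h(b)|$, and (2.9) follows.

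For periodic $f$ write $\mathcal N(f)=N(f1_{[0,2\pi]})$. For a spectral density we have

$$
c\,\mathcal N(f)\le\mathbf E\|\zeta_\infty\|\le C\,\mathcal N(f). \tag{2.10}
$$

In fact $\zeta_\infty=\sqrt{2\pi}(G_1+G_2)$, where $G_1$ and $G_2$ have the laws of $G_{f1_{[0,\pi]}}$ and $G_{f1_{[\pi,2\pi]}}$. This gives the upper bound. Since $G_2=0$ on $[0,\pi]$, (2.9) gives $\mathbf E\|G_1\|\le C\,\mathbf E\|\zeta_\infty\|$. By subtraction the same bound holds for $G_2$. Subadditivity and (2.9) now give the lower bound.

For each $y$, the function $f(\cdot-y)1_{[0,2\pi]}$ is a sum of two translates of restrictions of $f1_{[0,2\pi]}$. Thus $\mathcal N(f(\cdot-y))\le2\mathcal N(f)$. If $\mathcal N(f)<\infty$, the variances of the corresponding Wiener integrals are bounded in $y$. We may therefore interchange these integrals with integration against $K_n(y)\,dy$, and obtain

$$
\mathcal N(K_n*f)\le\int_0^{2\pi}K_n(y)\,\mathcal N(f(\cdot-y))\,dy\le C\,\mathcal N(f). \tag{2.11}
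$$

**5. The maximal inequality.** Let $d_2(\lambda,\mu)=\|B(w_\lambda-w_\mu)\|_{HS}$. By (2.2), $d_2$ is at most $C$ times the canonical distance of $G_h$ with $h=(K_n*f)1_{[0,2\pi]}$. The majorizing measure theorem and (2.11) give $\gamma_2(d_2)\le C\mathcal N(f)$. From (T2), (T3) and (2.5) we conclude that, for every spectral density, every $n$ and every $u\ge1$,

$$
\mathbf P\big(\|\zeta_n\|>Cu(\mathcal N(f)+\Lambda_n)\big)\le e^{-u},\qquad
\mathbf E\|\zeta_n\|\le C(\mathcal N(f)+\Lambda_n). \tag{2.12}
$$

**6. Sufficiency.** First let $f\le M$. By (2.2),

$$
\mathbf E(\zeta_n(\lambda)-\zeta_n(\mu))^2\le CM^2\|w_\lambda-w_\mu\|_2^2\le CM^2|\lambda-\mu|^{1-2\alpha}.
$$

Tightness follows from (T4) and Kolmogorov's criterion, and (T1) identifies the limit.

Now assume (A) and (B). Put $f'=f1_{\{f\le M\}}$ and $f''=f-f'$. Realize $\eta=\eta'+\eta''$ with independent Gaussian sequences having these densities, and mark the associated processes by primes.

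Using the same $W$, we have $\zeta_\infty=\zeta_\infty'+\zeta_\infty''$. By (A) and Fernique's theorem, $\zeta_\infty$ is an integrable random element of $C[0,2\pi]$. Its conditional expectation given the white noise on $\{f\le M\}$ is $\zeta_\infty'$. The vector-valued martingale convergence theorem and (2.10) give

$$
\mathbf E\|\zeta_\infty''\|\to0,\qquad\mathcal N(f'')\to0\qquad(M\to\infty).
$$

Write $\zeta_n[X]$ for the centred process built from a sequence $X$. For $0<t\le1$, polarization gives

$$
\zeta_n-\zeta_n'=\zeta_n''+\tfrac12\big(\zeta_n[t\eta'+t^{-1}\eta'']-\zeta_n[t\eta'-t^{-1}\eta'']\big).
$$

Both sequences in brackets have the density $t^2f'+t^{-2}f''$, which is at most $t^{-2}f$. By (2.12),

$$
\mathbf E\|\zeta_n-\zeta_n'\|\le C\big(t^2\mathcal N(f)+t^{-2}\mathcal N(f'')+t^{-2}\Lambda_n\big).
$$

Let $n\to\infty$, then $M\to\infty$, then $t\to0$. We get $\lim_M\limsup_n\mathbf E\|\zeta_n-\zeta_n'\|=0$. For each $M$ we have $\zeta_n'\Rightarrow\zeta_\infty'$, and $\zeta_\infty'\to\zeta_\infty$ as $M\to\infty$. Hence $\zeta_n\Rightarrow\zeta_\infty$.

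**7. A lower bound.** We show that, for every $F$ and $n$,

$$
\sqrt n\,|m_n|_{(1)}\le C\,\mathbf E\,\omega(\tau_n,1/n). \tag{2.13}
$$

Let $Z(x)=\sum_{k=1}^ne^{ikx}\eta_k$, and let $\tilde Z$ be an independent copy. With $x_j$ the midpoint of $Q_{n,j}$, put $Y_j=\operatorname{Re}Z(x_j)+\operatorname{Im}\tilde Z(x_j)$. Then

$$
\mathbf EY_j^2=\int|e_t^*e_{x_j}|^2F(dt),\qquad\mathbf E(Y_j-Y_i)^2=\int|e_t^*e_{x_j}-e_t^*e_{x_i}|^2F(dt).
$$

Let $t\in Q_{n,j}$. Then $|e_t^*e_{x_j}|\ge2n/\pi$. If the cells $i$ and $j$ are distinct and not adjacent on the circle, then also $|e_t^*e_{x_i}|\le\pi/\rho(t-x_i)\le n/3$. So both integrals are at least $cn^2F(Q_{n,j})$.

Split the cells into three classes, each without adjacent pairs, and apply (T5) in each class. This gives $\mathbf E\|Z\|\ge cn|m_n|_{(1)}^{1/2}$, and hence $\mathbf E\|J_n\|\ge cn|m_n|_{(1)}$.

Put $P=J_n-\mathbf EJ_n$. Each $J_n(x)$ has the law of $a\xi_1^2+b\xi_2^2$, with $a\ge b\ge0$ and independent standard Gaussian $\xi_1,\xi_2$. By Jensen's inequality, $\mathbf E|P(x)|\ge a\,\mathbf E|\xi_1^2-1|\ge c\,\mathbf EJ_n(x)$. Therefore $\mathbf E\|J_n\|\le C\,\mathbf E\|P\|$.

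Bernstein's inequality gives $\|P'\|\le n\|P\|$. Integrate $P$ over a subinterval of $[0,2\pi]$ of length $1/n$ which has a maximum point of $|P|$ as an endpoint. We get $\omega(\tau_n,1/n)\ge\|P\|/(2\sqrt n)$, and (2.13) follows.

Next, $\tau_n=I^\alpha[\zeta_n]$. Extend $\zeta_n$ by zero to the negative half-line, and let

$$
\kappa(s)=\frac{s^{\alpha-1}-(s-1)^{\alpha-1}1_{\{s>1\}}}{\Gamma(\alpha)}.
$$

This function is integrable on $(0,\infty)$ and has integral zero. Consequently

$$
\tau_n(x)-\tau_n(x-h)=h^\alpha\int_0^\infty\kappa(s)\big(\zeta_n(x-hs)-\zeta_n(x)\big)ds.
$$

Combining this with (2.13), we obtain

$$
\Lambda_n\le C\int_0^\infty|\kappa(s)|\,\mathbf E\,\omega(\zeta_n,s/n)\,ds\le C\,\mathbf E\|\zeta_n\|. \tag{2.14}
$$

**8. Necessity.** Suppose first only that $D=\sup_n\mathbf E\|\zeta_n\|<\infty$. Since $|\tau_n(2\pi)|\le C\|\zeta_n\|$, (T4) shows that

$$
\mathbf E\tau_n^2(2\pi)=2\sum_{|m|<n}(1-|m|/n)\,r^2(m)
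$$

is bounded. Thus $\sum r^2(m)<\infty$, and $F$ has a density $f\in L^2$.

For $0<h<\lambda$ let $g_{\lambda,h}=h^{-1}\int_{\lambda-h}^\lambda w_s\,ds$. Each of these functions is bounded, and they tend pointwise to $w_\lambda$ as $h\to0$. They also satisfy $0\le g_{\lambda,h}\le Cw_\lambda$, as one checks separately for $\lambda-\nu\ge2h$ and $\lambda-\nu<2h$. Moreover,

$$
S_n(g_{\lambda,h})=\frac1h\int_{\lambda-h}^\lambda\zeta_n(s)\,ds. \tag{2.15}
$$

By (T1), $\mathbf E\max_i|S_\infty(g_{\lambda_i,h})|\le D$ for any finitely many $\lambda_i>h$.

For $g\ge0$ we have $\mathbf ES_\infty^2(g)\ge2\pi\|gf\|_2^2$. So Fatou's lemma gives $w_\lambda f\in L^2$. Dominated convergence then gives $S_\infty(g_{\lambda,h})\to\zeta_\infty(\lambda)$ in mean square. In particular,

$$
\mathbf E\|\zeta_\infty\|\le\sup_n\mathbf E\|\zeta_n\|. \tag{2.16}
$$

Now suppose that $(\zeta_n)$ is tight. By (T4), $D<\infty$ and $\mathbf E\,\omega(\zeta_n,s/n)\to0$ for each $s$. Dominated convergence in (2.14) gives (B).

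Let $\zeta$ be the weak limit of a subsequence. By (2.15) and (T1), the averages $h^{-1}\int_{\lambda_i-h}^{\lambda_i}\zeta$ have the joint law of the variables $S_\infty(g_{\lambda_i,h})$. Letting $h\to0$, we see that the continuous process $\zeta$ has the finite-dimensional laws of $\zeta_\infty$. This gives (A). ∎

The same criterion applies when the estimate is centred at the true value.

**Theorem 2.2.** *Let $0<\alpha<1/2$. The processes $\theta_n$ are continuous and tight in $C[0,2\pi]$ if and only if (A) and (B) hold. In that case $\theta_n\Rightarrow\zeta_\infty$.*

**Proof.** Suppose that $\sup_n\Lambda_n<\infty$. An arc $A$ of length $x$ meets at most two cells of order $\lfloor2\pi/x\rfloor$. Hence

$$
F(A)\le\varepsilon(x)x^{1/2+\alpha},\qquad\varepsilon(x)=C\sup_{n\ge\pi/x}\Lambda_n.
$$

For $|y|\le\pi$, each of the sets $A\setminus(A-y)$ and $(A-y)\setminus A$ lies in an arc of length $\min(|A|,|y|)$. Therefore

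$$
|F(A-y)-F(A)|\le\varepsilon(|y|)\min(|A|,|y|)^{1/2+\alpha}. \tag{2.17}
$$

The set $A_s=\{w_\lambda>s\}$ is an arc of length at most $Cs^{-1/\alpha}$. Thus $F^{(\alpha)}(\lambda)=\int_0^\infty F(A_s)\,ds$ is finite.

We have $\mathbf EJ_n=\Phi_n*F$, where the Fejér kernel $\Phi_n$ has integral 1 and satisfies $\Phi_n(y)\le Cn\langle y\rangle^{-2}$. Hence

$$
\theta_n(\lambda)-\zeta_n(\lambda)=\sqrt n\int_{-\pi}^\pi\Phi_n(y)\int_0^\infty\big(F(A_s-y)-F(A_s)\big)\,ds\,dy.
$$

By (2.17), the inner integral is at most $C\varepsilon(|y|)|y|^{1/2}$ in modulus. So

$$
\|\theta_n-\zeta_n\|\le C\int_0^\infty\frac{\varepsilon(s/n)\sqrt s}{(1+s)^2}\,ds\le C\sup_k\Lambda_k. \tag{2.18}
$$

In particular $F^{(\alpha)}$ is continuous, being the uniform limit of $\mathbf EF_{\alpha,n}$. Under (B) the integral in (2.18) tends to zero, and sufficiency follows from Theorem 2.1.

Conversely, let $(\theta_n)$ be tight. We have $\|\mathbf E\theta_n\|\le\mathbf E\|\theta_n\|$ and $\omega(\mathbf E\theta_n,h)\le\mathbf E\,\omega(\theta_n,h)$. By (T4), the functions $\mathbf E\theta_n$ are uniformly bounded and equicontinuous. Hence $\zeta_n=\theta_n-\mathbf E\theta_n$ is tight, and Theorem 2.1 applies. ∎

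We next find the best condition that depends only on the distribution of the values of $f$. Let $f^*$ be the decreasing rearrangement of $f$ on $(0,2\pi)$, and put

$$
L(f)^2=\int_0^{2\pi}f^*(t)^2\,t^{-2\alpha}dt,\qquad p=\frac2{1-2\alpha}.
$$

The condition $L(f)<\infty$ defines the Lorentz space $L^{p,2}$. This space contains $L^q$ for every $q>p$, but it does not contain $L^p$.

**Theorem 2.3.** *Let $0<\alpha<1/2$. If $L(f)<\infty$, then $\zeta_n$ and $\theta_n$ converge weakly to $\zeta_\infty$ in $C[0,2\pi]$. If $L(f)=\infty$, then both fail to converge for the equimeasurable density $f^*(2|\nu|)$, $|\nu|\le\pi$.*

**Proof.** If $L(f)=\infty$, the product of the rearranged density with $w_{2\pi}$ is not in $L^2$, so (A) fails.

Let $L(f)<\infty$. Take $\lambda_0<\dots<\lambda_k$ with $k\ge1$. For fixed $\nu$ the sequence $w_{\lambda_i}(\nu)$ is unimodal, so

$$
\psi:=\sum_{i=1}^k|w_{\lambda_i}-w_{\lambda_{i-1}}|\le2\max_iw_{\lambda_i}.
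$$

It follows that $\psi^*(t)\le C(k/t)^\alpha$. The Hardy–Littlewood rearrangement inequality gives

$$
\sum_{i=1}^k\|(w_{\lambda_i}-w_{\lambda_{i-1}})f\|_2^2\le\|\psi f\|_2^2\le Ck^{2\alpha}L(f)^2.
$$

Thus a $\delta$-separated subset of $\{w_\lambda f\}\subset L^2$ has at most $1+(CL(f)/\delta)^p$ elements. By Dudley's bound and (2.9),

$$
\mathcal N(f)\le C\sigma\sqrt{\log(2+L(f)/\sigma)}\qquad\text{whenever }\ \sigma\ge\sup_\lambda\|w_\lambda f\|_2. \tag{2.19}
$$

We may take $\sigma=CL(f)$, so $\mathcal N(f)\le CL(f)$.

Since $L(f1_{\{f>M\}})\to0$, the continuous processes $\zeta_\infty'$ of Step 6 form a Cauchy family in $L^1(\Omega;C[0,2\pi])$ as $M\to\infty$. Their limit is a version of $\zeta_\infty$. This proves (A).

Put $b(x)=x^{-1/2-\alpha}\int_0^xf^*$. By the Cauchy–Schwarz inequality, $b$ is bounded and $b(0+)=0$. Since $k\,m_{n,k}^*\le\int_0^{2\pi k/n}f^*$,

$$
\Lambda_n\le C\max_{k\le n}k^{\alpha-1/2}\log(k+1)\,b(2\pi k/n)\to0. \tag{2.20}
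$$

This proves (B). ∎

**Theorem 2.4.** *Let $0<\alpha<1/2$. There is a density $f\ge1$ which satisfies (A) but for which $\|\zeta_n\|$ is not even bounded in probability. There is also a density which satisfies (B) but not (A).*

**Proof.** Fix $k$ distinct points of $(0,\pi)$. Let $E$ be the union of the cells of order $n$ containing them and of the mirror images of these cells. Put $h=n^{1/2-\alpha}1_E$.

For large $n$, the $2k$ cells are at mutual distances at least $a>0$, with $a$ independent of $n$. At most one of them is closer than $a/2$ to a given $\lambda$. Hence

$$
\|w_\lambda h\|_2^2\le C+Ck(na)^{-2\alpha},\qquad L(h)^2\le Ck.
$$

Choose $n$ so large that also $k(na)^{-2\alpha}\le1$. Then (2.19) gives $\mathcal N(h)\le C\sqrt{\log(k+1)}$. On the other hand, the quantity (2.1) for the density $h$ equals $2\pi\log(2k+1)$.

Let $h_l$ and $n_l$ correspond to $k=2^{l^5}$, and put

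$$
f=1+\sum_{l\ge1}l^{-4}h_l.
$$

We have $\sum l^{-4}\mathcal N(h_l)\le C\sum l^{-3/2}<\infty$. So $w_\lambda f\in L^2$ for every $\lambda$, and in particular $f\in L^2$. By (2.10), $\zeta_\infty$ is the sum of a series of continuous processes which converges in $L^1(\Omega;C[0,2\pi])$. Thus (A) holds. But $\Lambda_{n_l}\ge cl$, so the first assertion follows from (2.14) and (T4).

For the second assertion take $f(\nu)=|\nu|^{\alpha-1/2}\log^{-1/2}(C_0/|\nu|)$ on $[-\pi,\pi]$, with $C_0$ so large that $f$ decreases on $(0,\pi]$. Then $w_{2\pi}f\notin L^2$, so (A) fails. The function $b$ in (2.20) is bounded with $b(0+)=0$, so (B) holds. ∎

**Remark 2.1.** If $f$ decreases on $(0,\pi]$, Theorem 2.3 says that the CLT holds exactly when $\int_0^\pi f^2(\nu)\nu^{-2\alpha}d\nu<\infty$. For long-memory densities $f\asymp|\nu|^{-2d}$ the condition is $2d+\alpha<1/2$. For a single quadratic form this threshold goes back to Fox and Taqqu [8].

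**Remark 2.2.** By Talagrand's theorem [12, Chapter 12], the continuity required in (A) is a deterministic property of $f$. It holds if and only if the canonical distance of $\zeta_\infty$ is continuous and its balls $\mathcal B(\lambda,u)$ satisfy

$$
\lim_{\delta\to0}\sup_\lambda\int_0^\delta\sqrt{-\log\mu(\mathcal B(\lambda,u))}\,du=0
$$

for some probability measure $\mu$.

## 3. The criterion in Hölder spaces.

In Hölder norms both conditions become explicit. Let $0\le\alpha<1/2$, $\Delta>0$ and $\beta=\alpha+\Delta<1$. The value $\alpha=0$, for which $\zeta_n=\tau_n$, is now allowed.

Let $H_\Delta^o$ be the space of functions on $[0,2\pi]$ with $\phi(0)=0$ and $\omega(\phi,h)=o(h^\Delta)$, normed by $\sup_hh^{-\Delta}\omega(\phi,h)$. For the dyadic intervals $Q=Q_{2^l,j}$, $l\ge0$, put

$$
\sigma_Q=|Q|^{-\beta}\Big(\int_Qf^2\Big)^{1/2},
$$

and let $\sigma_k^*$ be the $k$-th largest of these numbers.

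**Theorem 3.1.** *The laws of $\zeta_n$ are tight in $H_\Delta^o$ if and only if $F$ has a density $f\in L^2$ and*

$$
\lim_{k\to\infty}\sigma_k^*\sqrt{\log k}=0,\qquad\lim_{n\to\infty}n^{1/2+\beta}|m_n|_{(1)}=0. \tag{3.1}
$$

*In that case both $\zeta_n$ and $\theta_n$ converge weakly to $\zeta_\infty$ in $H_\Delta^o$.*

**Proof.**

**1. Reduction to sequences.** By the Hardy–Littlewood theorem [16, §§3 and 13], $I^\alpha$ is an isomorphism between the Hölder spaces of orders $\Delta$ and $\beta$ of functions vanishing at $0$. The same holds for slightly larger orders. Taking closures, we see that $I^\alpha:H_\Delta^o\to H_\beta^o$ is an isomorphism. It maps $\zeta_n$ to $\tau_n$.

As is usual for Hölderian limit theorems [15], we pass to Schauder coefficients. Let $g_Q$ equal $|Q|^{-\beta}$ on the left half of $Q$, $-|Q|^{-\beta}$ on the right half, and zero elsewhere. Ciesielski's isomorphism $H_\beta^o\to c_0$ [3] sends $\tau_n$ to the family consisting of $\tau_n(2\pi)$ and the $S_n(g_Q)$. By (T4), tightness is therefore equivalent to tightness of each coordinate together with

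$$
\lim_{\delta\to0}\limsup_n\mathbf E\sup_{|Q|\le\delta}|S_n(g_Q)|=0. \tag{3.2}
$$

Only finitely many $Q$ have $|Q|>\delta$. So the first condition in (3.1) is equivalent to $s(\delta)\to0$ as $\delta\to0$, where $s(\delta)=|(\sigma_Q)_{|Q|\le\delta}|_{(2)}$.

**2. Necessity.** Tightness of $\tau_n(2\pi)$ gives $f\in L^2$, as in Step 8 of Section 2. By (T1) and (3.2), $\mathbf E\sup_{|Q|\le\delta}|S_\infty(g_Q)|\to0$.

For distinct dyadic $Q,Q'\subset[0,\pi]$ with $|Q'|\le|Q|$, we have $|g_Q-g_{Q'}|\ge(1-2^{-\beta})|g_{Q'}|$ pointwise. Thus (T5) applies to these variables with $x_Q=c\sigma_Q$. The dyadic intervals in $[\pi,2\pi]$ are their mirror images. Hence $s(\delta)\to0$.

On a compact subset of $H_\beta^o$ the relation $\omega(\phi,h)=o(h^\beta)$ holds uniformly. So $n^\beta\mathbf E\,\omega(\tau_n,1/n)\to0$ by (T4), and (2.13) gives the second condition in (3.1).

**3. Sufficiency.** The coordinates converge by (T1). Put $x_Q=\|B(g_Q)\|_{HS}$ and $y_Q=\|B(g_Q)\|_{op}$ for $|Q|\le\delta$. Then

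$$
\mathbf E\sup_{|Q|\le\delta}|S_n(g_Q)|\le C\big(|x|_{(2)}+|y|_{(1)}\big). \tag{3.3}
$$

To see this, assume that the right side is finite and discard the intervals with $B(g_Q)=0$. Let $k(Q)$ be the smaller of the ranks of $Q$ in the decreasing orderings of $x$ and $y$. Each value of $k(Q)$ occurs at most twice. Apply (T2) with $u\log(k(Q)+1)$ in place of $u$, for $u\ge2$, and sum over $Q$. This proves (3.3).

By (2.2) and Minkowski's inequality,

$$
x_Q\le C\int_0^{2\pi}K_n(t)\,|Q|^{-\beta}\|f1_{Q-t}\|_2\,dt.
$$

For fixed $t$, the arc $Q-t$ is covered by two consecutive dyadic intervals of the same length, and each of the two depends bijectively on $Q$. Since $|\cdot|_{(2)}$ is equivalent to a norm, $|x|_{(2)}\le Cs(\delta)$.

To bound $y$, use Step 3 of Section 2 with $\beta$ in place of $\alpha$ in the definitions of $w_\lambda$, $\Lambda_n$ and $V_l$. By (2.3),

$$
y_Q\le C\Lambda_n\min\{(n|Q|)^{1-\beta},(n|Q|)^{-\beta}\}.
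$$

If $\lambda$ is the right endpoint of $Q$, then $|g_Q|\le Cw_\lambda$. So (2.8) gives $y_Q\le C2^{-l}\Lambda_n$ unless $\lambda\in V_l$.

Thus, for a suitable $C$, the inequality $y_Q>C2^{-l}\Lambda_n$ forces both $\lambda\in V_l$ and $2^{-l/(1-\beta)}\le n|Q|\le2^{l/\beta}$. The number of such $Q$ is at most

$$
C(l+1)\,2^{l/(1-\beta)}k_l^{1+2/\beta}\le k_{l+l_1},\qquad l_1=l_1(\beta).
$$

Hence $|y|_{(1)}\le C\Lambda_n$, which tends to zero by (3.1). Now (3.3) gives (3.2). The limit is identified by Theorem 2.1, or by (T1) if $\alpha=0$.

**4. The bias.** Under (3.1), inequality (2.17) holds with $\beta$ in place of $\alpha$, with $\varepsilon$ bounded and $\varepsilon(0+)=0$. Uniformly over intervals $A$,

$$
\sqrt n\,\Big|\int_A\mathbf EJ_n-F(A)\Big|\le|A|^\beta\sqrt n\int_{-\pi}^\pi\Phi_n(y)\,\varepsilon(|y|)\,|y|^{1/2}dy=o(1)\,|A|^\beta.
$$

Also $F(A)\le C_F|A|^{\beta+1/2}$. So $I^\alpha[\theta_n-\zeta_n]$ belongs to $H_\beta^o$ and tends to zero there. Since $\theta_n-\zeta_n$ is continuous and $I^\alpha$ is injective, $\theta_n-\zeta_n\to0$ in $H_\Delta^o$. ∎

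## 4. Non-asymptotic estimates.

Put

$$
\mathcal K=\mathbf E\|\zeta_\infty\|+\sup_n\Lambda_n,
$$

with $\mathcal K=\infty$ if $\zeta_\infty$ is undefined. This quantity determines the worst normalized risk over all sample sizes.

**Theorem 4.1.** *Let $0<\alpha<1/2$. For every spectral measure,*

$$
c\,\mathcal K\le\sup_n\mathbf E\|\theta_n\|\le C\mathcal K,\qquad
\sup_n\mathbf P(\|\theta_n\|>C\mathcal Ku)\le e^{-u}\quad(u\ge1).
$$

*The same bounds hold for $\zeta_n$. In particular, $F_{\alpha,n}$ is $\sqrt n$-consistent in the uniform norm if and only if $\mathcal K<\infty$.*

**Proof.** The upper bounds follow from (2.10), (2.12) and (2.18). The lower bounds follow from (2.14), (2.16) and the inequality $\mathbf E\|\zeta_n\|\le2\mathbf E\|\theta_n\|$. The last assertion follows from (T4). ∎

The restriction $\alpha<1/2$ cannot be relaxed for any non-zero sequence.

**Theorem 4.2.** *Let $1/2\le\alpha<1$. For every spectral measure and every $n$,*

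$$
\mathbf E\|\zeta_n\|\ge c\,r(0)\,n^{\alpha-1/2}\log(n+1).
$$

*If $f\le M$, then also $\mathbf E\|\zeta_n\|\le CMn^{\alpha-1/2}\log(n+1)$.*

**Proof.** By (2.1),

$$
r(0)=\sum_{k\le n}m_{n,k}^*\le C\Lambda_n\,\frac{n^{1/2-\alpha}}{\log(n+1)}.
$$

So the lower bound follows from (2.14).

Let $f\le M$. By (2.2), $\|B(g)\|_{HS}\le CM\|g\|_2$. The triangle inequality in the integral defining $T(g)$ also gives

$$
\|B(g)\|_{HS}\le\sqrt n\int|g|\,\mathbf EJ_n\le M\sqrt n\,\|g\|_1.
$$

Apply the first bound to $\min(w_\lambda,n^\alpha)$ and the second to $(w_\lambda-n^\alpha)_+$. This shows that the $d_2$-diameter of $[0,2\pi]$ is at most $D_n=CMn^{\alpha-1/2}\sqrt{\log(n+1)}$.

The second bound also gives $d_2(\lambda,\mu)\le CD_n(n|\lambda-\mu|)^{1-\alpha}$. The entropy integral therefore yields $\gamma_2(d_2)\le CD_n\sqrt{\log(n+1)}$. Finally, $\gamma_1(d_1)\le C\Lambda_n\le CMn^{\alpha-1/2}\log(n+1)$ by (2.5). It remains to apply (T2) and (T3). ∎

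## 5. Concluding remarks.

**A. The classical case.** For $\alpha=0$ the computation (2.20) shows that (B) follows from $f\in L^2$. This explains why no such condition appears in [11] or [13]. By Theorem 2.4, it is a separate requirement for every $0<\alpha<1/2$.

**B. Other estimates.** Our necessity statements concern the estimate $I^{1-\alpha}[J_n]$. We leave open whether a data-driven smoothing of the periodogram can restore the CLT whenever (A) holds and (B) fails.

**C. Non-Gaussian sequences.** The inequalities (2.2)–(2.5) depend only on the covariance. The splitting in Step 6 and the minoration in Step 7 use Gaussianity, so an extension to linear processes would need further arguments.
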